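\documentclass[12pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\um}{\underline{m}}
\newcommand{\hw}{\hat{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\Var}{Var}

\title[Optimality of the Exponential Tail]{A Change of Variables for Gradient Descent \\ and the Optimality of the Exponential Tail}
\author{Claude}
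\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On separable data, gradient descent with a fixed step size and an exponentially tailed loss approaches the maximum margin at rate $1/\ln t$. Nacson et al.\ conjectured in 2018 that no other tail is faster. We prove this conjecture for all smooth, strictly decreasing losses, convex or not. The proof rests on a change of variables that removes the loss from the dynamics. We also find the sharp constant. On $n$ examples, the infimum over losses of the worst-case coefficient of $1/\ln t$ in the relative margin gap is $\frac12 W((n-1)/e)$, where $W$ is Lambert's function. Exponential tails give exactly twice this value. Finally, among losses with a convex tail, we show that the exponential tail has the optimal rate of convergence in direction, and that its margin rate cannot be improved anywhere on an open set of data.
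\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{sec-intro}

Long after it has classified a separable sample correctly, gradient descent keeps changing its classifier. For the logistic loss and other losses with an exponential tail, the iterates turn towards the maximum margin direction \citep{soudry2018}. They do so very slowly: with a fixed step size, the margin is still off by order $1/\ln t$ after $t$ steps.\footnote{Growing step sizes give polynomial rates \citep{nacson2019,ji2021}. The question here is what the choice of loss alone can achieve.} It is natural to look for a loss that does better.

The first version of \citep{nacson2019}, from 2018, compared the tails $-\ell'(x)\approx\exp(-x^\nu)$ for $\nu>1/4$ and found the best rate at $\nu=1$. Its authors conjectured that the exponential tail is optimal ``among all possible tails'', as recorded by \citet[Section 4.4]{soudry2018}. The published version extends the comparison to analytic, eventually convex losses with a non-oscillating super-polynomial tail. Later, \citet{ji2020} related the limit direction for general convex losses to the regularization path, and \citet{ji2021} proved a tight directional rate $\ln n/\ln t$ for the exponential loss on $n$ examples. We know of no lower bound that covers all losses. One obstacle is that the iterates of a general loss have no asymptotic expansion. They need not even converge in direction \citep{ji2020}.

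We get around this obstacle with a change of variables, which has a parallel in learning under expert advice. \citet{cdw2024} observe that a continuous, monotone and associative way of accumulating losses is a quasi-sum,
\begin{align*}
\Q^u_n(x_1,\ldots,x_n)=u^{-1}\Big(\sum_{i=1}^n u(x_i)\Big),
\end{align*}
and that the change of variables $x\mapsto u(x)$ turns their generalized Aggregating Algorithm into the standard one. Margins have a similar structure.

First, we show that on orthogonal data the margins accumulate as a quasi-sum, up to a discretization error. After the change of variables all losses have the same dynamics, which yields a lower bound without any regularity of the tail. A second change of variables reduces a large class of tails to exponential weights, and gives their margin asymptotics on every separable data set. Let $\Delta_t$ be the relative margin gap and $W$ Lambert's function. The two arguments meet in Theorem~\ref{thm-main}: for $n\ge3$,
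\begin{align*}
\inf_{\text{loss, step size}}\ \ \sup_{\text{at most $n$ examples}}\ \ \limsup_{t\to\infty}\ \Delta_t\ln t=\frac12\,W\Big(\frac{n-1}{e}\Big),
\end{align*}
whereas every exponential tail has the value $W((n-1)/e)$. So the conjecture is true, and the most that a change of loss can gain is a factor of two.

For losses with a convex tail we prove more. None improves on the worst-case directional rate $\ln\ln t/\ln t$ of the exponential tail (Theorem~\ref{thm-direction}). Moreover, none improves on the margin rate $1/\ln t$ on any data set from an explicit class with non-empty interior (Theorem~\ref{thm-generic}). Finally, we give examples showing why these statements need a condition on the data and, for the margin, a limit superior.

\section{A first look at two orthogonal examples}\label{sec-simple}

This section is informal, and no proof depends on it. Let $g=-\ell'$. Take two orthogonal unit vectors as examples, and repeat the second one $N$ times. Under gradient flow from the origin, their margins obey $\dot x=g(x)$ and $\dot y=Ng(y)$. Whatever the loss, the second margin is the first one on a faster clock: $y(t)=x(Nt)$.

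The maximum margin classifier gives both examples the same margin. The relative gap at time $t$ is therefore of order $\ln x(Nt)-\ln x(t)$. Along the times $t=N,N^2,N^3,\ldots$ these differences telescope. Hence a gap of at most $K/\ln t$ forces $x(t)\le(\ln t)^{O(K)}$. A loss can only be fast if its margins grow slowly.

Slow growth has a price on other data. An example that the maximum margin classifier does not need still contributes to the first few gradients. This can leave a permanent component orthogonal to the limit direction, and such a component costs a relative gap of order $1/x(t)^2$. A gap of order $1/\ln t$ thus also forces $x(t)\gtrsim\sqrt{\ln t}$. The two requirements are incompatible when $K$ is small.

\section{Gradient descent on separable data}\label{sec-setup}

We now fix the setting, following \citet{soudry2018}. It has three ingredients.
\begin{description}
\item[Data set] $S=(z_1,\ldots,z_n)$ in $\R^d$ with $\|z_i\|\le1$. Each $z_i$ is a feature vector multiplied by its label. We assume that $\gamma\defeq\max_{\|w\|=1}\min_i\ip{z_i}{w}$ is positive, and write $\hw$ for the maximizer.
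\item[Loss] A differentiable bijection $\ell\colon\R\to(0,\infty)$ such that $g\defeq-\ell'$ is positive and $\beta$-Lipschitz for some $\beta$. Convexity is not assumed.
\item[Step size] A constant $\eta\in(0,2/\beta)$.
\end{description}
Being Lipschitz and integrable at $+\infty$, the function $g$ tends to $0$ there. Gradient descent on $R(w)=\frac1n\sum_i\ell(\ip{z_i}{w})$ reads
\begin{align}\label{eq-gd}
w_0=0,\qquad w_{t+1}=w_t+\frac\eta n\sum_{i=1}^n g(m_{i,t})\,z_i,\qquad m_{i,t}\defeq\ip{z_i}{w_t}.
\end{align}
Constants in asymptotic notation may depend on $S$, $\ell$ and $\eta$.

\begin{definition}[Tails]
A loss has a \emph{convex tail} if $g$ is non-increasing on some half-line $[x_0,\infty)$. It has a \emph{tail of order} $\nu>0$ if $g(x)\sim a\exp(-bx^\nu)$ as $x\to\infty$, for some $a,b>0$. A tail of order $1$ is called \emph{exponential}.
\end{definition}

\begin{example}
The logistic loss $\ln(1+e^{-x})$ has an exponential tail. So does the focal loss $(1+e^x)^{-2}\ln(1+e^{-x})$.
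\end{example}

The first statement of the next lemma is \citep[Lemma 1]{soudry2018}. We recall its short proof.

\begin{lemma}[Margins Diverge]\label{lem-basic}
We have $m_{i,t}\to\infty$ for every $i$, and $\sum_t\|w_{t+1}-w_t\|^2<\infty$. If the tail is convex, then $\|w_{t+1}-w_t\|=O(t^{-1/2})$.
\end{lemma}
\begin{proof}
Since $R$ is $\beta$-smooth, $R(w_{t+1})\le R(w_t)-(1/\eta-\beta/2)\|w_{t+1}-w_t\|^2$. So the squared steps are summable. Also $\ell(m_{i,t})\le n\ell(0)$, which bounds the margins from below. From $\ip{w_{t+1}-w_t}{\hw}\ge\frac{\eta\gamma}{n}\sum_i g(m_{i,t})$ we get $g(m_{i,t})\to0$. As $g$ is positive and continuous, $m_{i,t}\to\infty$.

If the tail is convex, then from some time on \eqref{eq-gd} is unchanged when $g(x)$ is replaced by $g(\max\{x,x_0\})$. It is then gradient descent on a convex $\beta$-smooth function. For $\eta\le2/\beta$ this iteration is non-expansive, by co-coercivity of the gradient \citep[Theorem 2.1.5]{nesterov2004}. The squared steps are thus summable and eventually non-increasing, hence $O(1/t)$.
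\end{proof}

\subsection{The margin gap and its dual description}
Let $\um_t\defeq\min_i m_{i,t}$. For $t\ge1$ we measure progress by the angle $\theta_t$ between $w_t$ and $\hw$, and by the \emph{relative margin gap}
\begin{align*}
\Delta_t\defeq1-\frac{\um_t}{\gamma\|w_t\|}.
\end{align*}
It is classical that $\gamma\hw$ is the point of the convex hull of $S$ nearest to the origin. A probability vector $\alpha$ with $\sum_i\alpha_iz_i=\gamma\hw$ is called a \emph{dual solution}. It satisfies $\ip{z_i}{\hw}=\gamma$ whenever $\alpha_i>0$. For every dual solution,
\begin{align}\label{eq-mu}
\mu_t\defeq\gamma\ip{\hw}{w_t}=\sum_i\alpha_im_{i,t}\ \ge\ \um_t .
\end{align}
The sequence $\mu_t$ is strictly increasing. Put $w_t^\perp\defeq w_t-(\mu_t/\gamma)\hw$, so that $\tan\theta_t=\gamma\|w^\perp_t\|/\mu_t$. Since $1-\Delta_t=(\um_t/\mu_t)\cos\theta_t$, whenever $\um_t\ge0$ we have
\begin{align}\label{eq-gap}
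\max\Big\{1-\frac{\um_t}{\mu_t},\ \frac{\|w_t^\perp\|^2}{2\|w_t\|^2}\Big\}\ \le\ \Delta_t\ \le\ 1-\frac{\um_t}{\mu_t}+\tan^2\theta_t .
\end{align}

\begin{definition}[Imbalance]
Let $H$ be the Shannon entropy and $\alpha^*$ the unique dual solution of maximal entropy. The \emph{imbalance} of $S$ is
\begin{align*}
D(S)\defeq H(\alpha^*)+\ln\max_i\alpha_i^*\ \ge 0.
\end{align*}
\end{definition}

Let $\omega_n\defeq W((n-1)/e)$, that is, $\omega_ne^{\omega_n+1}=n-1$. This sequence is increasing, and $\omega_n\sim\ln n$.

\begin{lemma}[Largest Imbalance]\label{lem-lambert}
Let $\alpha$ be a probability vector in $\R^n$ with largest entry $\alpha_1$. Then $H(\alpha)+\ln\alpha_1\le\omega_n$. Equality holds if $\alpha_1/\alpha_i=e^{\omega_n+1}$ for all $i\ge2$, in which case $\alpha_1=1/(1+\omega_n)$.
\end{lemma}
\begin{proof}
Put $y_i=\ln(\alpha_1/\alpha_i)$. The function $y\mapsto e^{-y}(y-\omega_n)$ is maximal at $y=\omega_n+1$. Hence
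\begin{align*}
H(\alpha)+\ln\alpha_1-\omega_n&=\alpha_1\Big(\sum_{i\ge2,\ \alpha_i>0}e^{-y_i}(y_i-\omega_n)-\omega_n\Big)\\
&\le\alpha_1\big((n-1)e^{-\omega_n-1}-\omega_n\big)=0 .
\end{align*}
In the stated case we have equality, and $1/\alpha_1=1+(n-1)e^{-\omega_n-1}$.
\end{proof}

\section{Margins accumulate as quasi-sums}\label{sec-quasi}

Consider the flow $\dot x=g(x)$, $x(0)=0$, of a single example. If training for times $s$ and $s'$ yields the margins $x(s)$ and $x(s')$, call $x(s+s')$ their aggregate. This operation is continuous, strictly increasing and associative, and it maps $(0,0)$ to $0$. These are the axioms of \citet[Lemma 4.2]{cdw2024}, whose characterization rests on \citet{aczel1948}. The operation is therefore a quasi-sum $\Q^u_2$. Its generator is explicit, being the classical time map of the flow:
\begin{align}\label{eq-u}
u(x)\defeq\int_0^x\frac{ds}{g(s)} .
\end{align}
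Since $g$ is positive and bounded on $[0,\infty)$, $u$ is an increasing bijection of $[0,\infty)$. It nearly linearizes the discrete dynamics as well.

\begin{lemma}[Change of Variables]\label{lem-change}
Let $c>0$ and $c\beta\le\eps<1$. If $x_0=0$ and $x_{t+1}=x_t+c\,g(x_t)$, then for all $t$,
\begin{align*}
\frac{ct}{1+\eps}\le u(x_t)\le\frac{ct}{1-\eps}.
\end{align*}
\end{lemma}
\begin{proof}
On $[x_t,x_{t+1}]$ we have $|g-g(x_t)|\le\beta c\,g(x_t)\le\eps g(x_t)$. So $u(x_{t+1})-u(x_t)$ lies between $c/(1+\eps)$ and $c/(1-\eps)$.
\end{proof}

We now make the two requirements of Section~\ref{sec-simple} precise. The data sets we use depend neither on the loss nor on the step size. The first is
\begin{align*}
S_0\defeq\big(\tfrac12e_1,\ \tfrac12e_2,\ \tfrac12(e_2+e_3)\big)\quad\text{in }\R^3 .
\end{align*}

\begin{lemma}[A Small Gap Needs Large Margins]\label{lem-large}
On $S_0$ there is $\kappa>0$ such that $\Delta_t\ge\kappa/\|w_t\|^2$ for all $t\ge1$. If $\Delta_t=O(1/\ln t)$ on $S_0$, then
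\begin{align}\label{eq-large}
\ln u^{-1}(s)\ge\tfrac12\ln\ln s-O(1)\qquad\text{as }s\to\infty .
\end{align}
\end{lemma}
\begin{proof}
Here $\hw=(e_1+e_2)/\sqrt2$, and all coordinates of $w_t$ increase. Thus $\|w_t^\perp\|\ge\ip{e_3}{w_t}\ge\ip{e_3}{w_1}>0$, and \eqref{eq-gap} gives the first claim.

Suppose that $\Delta_t=O(1/\ln t)$. Then $\|w_t\|=\Omega(\sqrt{\ln t})$ and $\theta_t\to0$, so $m_{1,t}=\Omega(\sqrt{\ln t})$. The first example is orthogonal to the others, so $m_{1,t+1}=m_{1,t}+\frac{\eta}{12}g(m_{1,t})$. Lemma~\ref{lem-change} with $\eps=1/6$ gives $m_{1,t}\le u^{-1}(\eta t/10)$. Since $u^{-1}$ is increasing, \eqref{eq-large} follows.
\end{proof}

For $n\ge2$ and $0<\eps\le1/4$, the second data set is
\begin{align*}
S_{n,\eps}\defeq\sqrt\eps\,\big(e^{-(\omega_n+1)/2}e_1,\ e_2,\ \ldots,\ e_n\big)\quad\text{in }\R^n .
\end{align*}
On orthogonal data the dual solution is unique, with $\alpha_i$ proportional to $\|z_i\|^{-2}$. By Lemma~\ref{lem-lambert}, $D(S_{n,\eps})=\omega_n$ and $\alpha_1=1/(1+\omega_n)$.

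\begin{lemma}[Gaps Add Up to the Growth of the Margins]\label{lem-telescope}
Let $\lambda\defeq\omega_n+1+\ln\frac{1-\eps}{(1+\eps)^2}>0$ and $t_k\defeq\lceil e^{k\lambda}\rceil$. On $S_{n,\eps}$ there is $C>0$ such that, as $N\to\infty$,
\begin{align*}
\sum_{k=1}^{N-1}\ln\frac1{1-\Delta_{t_k}}\ \ge\ \frac{\omega_n}{1+\omega_n}\,\ln u^{-1}\big(Ce^{N\lambda}\big)-O(1).
\end{align*}
\end{lemma}
\begin{proof}
The margins decouple: $m_{i,t+1}=m_{i,t}+c_ig(m_{i,t})$ with $c_i=\eta\|z_i\|^2/n$. Here $c_i\beta\le\eps$ and $c_2=\cdots=c_n=e^{\omega_n+1}c_1$. In particular $m_{2,t}=\cdots=m_{n,t}$, and all margins are positive for $t\ge1$. By \eqref{eq-mu}, \eqref{eq-gap} and the concavity of the logarithm,
\begin{align}\label{eq-amgm}
\ln\frac1{1-\Delta_t}\ \ge\ \ln\frac{\mu_t}{m_{1,t}}\ \ge\ (1-\alpha_1)\ln\frac{m_{2,t}}{m_{1,t}} .
\end{align}
Put $C=c_1(1+\eps)/(1-\eps)$. For large $k$ we have $e^{k\lambda}\le t_k\le(1+\eps)e^{k\lambda}$, and Lemma~\ref{lem-change} gives
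\begin{align*}
u(m_{1,t_k})\le Ce^{k\lambda},\qquad u(m_{2,t_k})\ge\frac{c_2e^{k\lambda}}{1+\eps}=Ce^{(k+1)\lambda}.
\end{align*}
So at time $t_k$ the right side of \eqref{eq-amgm} is at least
\begin{align*}
(1-\alpha_1)\Big(\ln u^{-1}\big(Ce^{(k+1)\lambda}\big)-\ln u^{-1}\big(Ce^{k\lambda}\big)\Big).
\end{align*}
Summing over $k$ proves the claim.
\end{proof}

\section{Gradient descent for regular tails}\label{sec-regular}

To see that these lemmas lose nothing, we need matching upper bounds on every data set, degenerate ones included. For this we restrict the tail.

\begin{definition}[Regular Tail]
A loss has a \emph{regular tail} if $g(x)\sim e^{-f(x)}$ as $x\to\infty$, where $f$ is twice continuously differentiable on a half-line, $f'>0$, and $(1/f')'\to0$.\footnote{This is the von Mises condition of extreme value theory.} We write $F\defeq f^{-1}$.
\end{definition}

Tails of any order $\nu>0$ are regular. We have $F'=(1/f')\circ F$ and $(\ln F')'=(1/f')'\circ F\to0$. Consequently, as $\xi,\xi'\to\infty$,
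\begin{align}\label{eq-slow}
\ln\frac{F'(\xi)}{F'(\xi')}=o(1)\,|\xi-\xi'|,\qquad F'(\xi)=e^{o(\xi)},\qquad F'(\xi)=o(F(\xi)).
\end{align}
Throughout this section we fix a loss with a regular tail, a step size and a data set. We take $t$ so large that all quantities below are defined.

\subsection{A change of variables for the weights}
Let $\xi_{i,t}\defeq f(m_{i,t})$ be the distorted margins, and define
\begin{align*}
\sigma_t\defeq-\ln\sum_ie^{-\xi_{i,t}},\qquad p_{i,t}\defeq e^{\sigma_t-\xi_{i,t}},\qquad\psi_t\defeq F(\sigma_t).
\end{align*}
Thus $p_t$ is a probability vector, and $\psi_t\le\um_t$ is the quasi-sum of the margins with the decreasing generator $e^{-f}$.\footnote{The quasi-sum generated by $\ell$ serves as a smoothed margin in \citep{lyu2020,ji2021}. For the exponential loss, \citet{ji2021} show that $p_t$ performs mirror descent on the dual problem. Lemma~\ref{lem-weights} carries an asymptotic form of this fact over to all regular tails.} We also set
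\begin{align*}
\eta_t\defeq\frac\eta ne^{-\sigma_t},\qquad h_t\defeq\frac{\eta_t}{F'(\sigma_t)} .
\end{align*}
By Lemma~\ref{lem-basic} and \eqref{eq-slow}, $\sigma_t\to\infty$ and $h_t\to0$. The update \eqref{eq-gd} becomes
\begin{align}\label{eq-step}
w_{t+1}-w_t=\eta_t\sum_i(1+o(1))\,p_{i,t}\,z_i .
\end{align}
Let $G$ be the Gram matrix of the data, $V(p)\defeq p^\top Gp$ and $V_t\defeq V(p_t)$. On the simplex $V\ge\gamma^2$, with equality exactly at the dual solutions. The next lemma says that, to first order, the weights follow the exponential weights update. The tail enters only through the learning rate $h_t$.

\begin{lemma}[Reduction to Exponential Weights]\label{lem-weights}
As $t\to\infty$,
\begin{align}
p_{i,t+1}-p_{i,t}&=-h_t\,p_{i,t}\big((Gp_t)_i-V_t\big)+o(h_t),\label{eq-p}\\
\sigma_{t+1}-\sigma_t&=h_t(V_t+o(1)),\qquad\psi_{t+1}-\psi_t=\eta_t(V_t+o(1)).\label{eq-sigma}
\end{align}
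\end{lemma}
\begin{proof}
By \eqref{eq-step}, $m_{i,t+1}-m_{i,t}=\eta_t((Gp_t)_i+o(1))$. The mean value theorem for $e^{-f}$ gives a point $\zeta$ between $\xi_{i,t}$ and $\xi_{i,t+1}$ with
\begin{align}\label{eq-mvt}
e^{-\xi_{i,t+1}}-e^{-\xi_{i,t}}=-\frac{e^{-\zeta}}{F'(\zeta)}\,\eta_t\big((Gp_t)_i+o(1)\big).
\end{align}
Since $\zeta\to\infty$, we have $e^{-\zeta}/F'(\zeta)\to0$ by \eqref{eq-slow}. The left side of \eqref{eq-mvt} is therefore $o(e^{-\sigma_t})$, and so $q\defeq e^{\sigma_t-\zeta}=p_{i,t}+o(1)$. Again by \eqref{eq-slow},
\begin{align*}
q\,\frac{F'(\sigma_t)}{F'(\zeta)}=q^{1+o(1)}=p_{i,t}+o(1),
\end{align*}
because $q^{1+\delta}\to q$ uniformly on $(0,2]$ as $\delta\to0$. Multiplying \eqref{eq-mvt} by $e^{\sigma_t}$ now yields
\begin{align*}
e^{\sigma_t-\xi_{i,t+1}}=p_{i,t}-h_t\,p_{i,t}(Gp_t)_i+o(h_t).
\end{align*}
Summing over $i$ gives $e^{\sigma_t-\sigma_{t+1}}=1-h_tV_t+o(h_t)$, which is the first part of \eqref{eq-sigma}. Dividing the two identities gives \eqref{eq-p}. Finally, $F'=(1+o(1))F'(\sigma_t)$ between $\sigma_t$ and $\sigma_{t+1}$, which gives the claim on $\psi_t$.
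\end{proof}

We measure the margins from their quasi-sum by setting
\begin{align*}
y_{i,t}\defeq\frac{m_{i,t}-\psi_t}{F'(\sigma_t)}=\int_0^{\ln(1/p_{i,t})}\frac{F'(\sigma_t+s)}{F'(\sigma_t)}\,ds .
\end{align*}

\begin{lemma}[Convergence of the Weights]\label{lem-limit}
We have $p_t\to\alpha^*$. Moreover, $y_{i,t}\to\ln(1/\alpha_i^*)\in[0,\infty]$ and $p_{i,t}y_{i,t}\to\alpha_i^*\ln(1/\alpha_i^*)$, where $0\cdot\infty=0$.
\end{lemma}
\begin{proof}
We first show that $V_t$ converges, by an argument familiar from stochastic approximation \citep{benaim1999}. By \eqref{eq-p},
\begin{align*}
V_{t+1}-V_t=-2h_t\big(\Var(p_t)+o(1)\big),\quad\Var(p)\defeq\sum_ip_i\big((Gp)_i-V(p)\big)^2 .
\end{align*}
If $\Var(p)=0$, then $(Gp)_i$ is constant on the support of $p$. So $p$ minimizes the convex function $V$ over the corresponding face of the simplex. Hence $V$ takes finitely many values on $\{\Var=0\}$.

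Suppose that $\liminf V_t<\limsup V_t$. Choose $a<a'$ strictly between the two limits such that $[a,a']$ avoids those values. By compactness, $\Var$ is bounded away from $0$ on $V^{-1}([a,a'])$. So for large $t$ we have $V_{t+1}<V_t$ whenever $V_t\in[a,a']$, and also $|V_{t+1}-V_t|<a'-a$. Then $V_t\le a'$ implies $V_{t+1}\le a'$, a contradiction. Thus $V_t\to V_\infty\ge\gamma^2$.

Let $E_t$ be the partial sums of the $\eta_t$. They diverge, since $\|w_t\|\to\infty$. By \eqref{eq-sigma} and \eqref{eq-step},
\begin{align*}
(V_\infty+o(1))E_t=\psi_t\le\um_t\le\gamma\|w_t\|\le\gamma\big(\sqrt{V_\infty}+o(1)\big)E_t .
\end{align*}
Hence $V_\infty=\gamma^2$, and every limit point of $p_t$ is a dual solution.

Pass to a subsequence along which $p_t\to p$. By \eqref{eq-slow}, the integrand defining $y_{i,t}$ lies between $e^{-\delta_ts}$ and $e^{\delta_ts}$ for some $\delta_t\to0$. So $y_{i,t}\to\ln(1/p_i)$. Since $y_{i,t}\le p_{i,t}^{-\delta_t}\ln(1/p_{i,t})$, we also get $p_{i,t}y_{i,t}\to p_i\ln(1/p_i)$. By \eqref{eq-mu}, the sum $\sum_i\alpha_iy_{i,t}$ is the same for all dual solutions $\alpha$, one of which is $p$. In the limit,
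\begin{align*}
H(p)=\sum_i\alpha_i\ln(1/p_i)\ge H(\alpha)
\end{align*}
for every dual solution $\alpha$. Therefore $p=\alpha^*$, whichever subsequence we chose.
\end{proof}

\begin{remark}
The selection of a dual solution by entropy is known for the exponential penalty method in linear programming \citep{cominetti1994}.
\end{remark}

\subsection{From weights to margins}
We call $S$ \emph{spanned} if every example lies in the linear span of those with $\alpha_i^*>0$. Let $\xi_0$ be any point in the domain of $F$.

\begin{theorem}[Margin Asymptotics for Regular Tails]\label{thm-regular}
For every loss with a regular tail, every step size and every data set,
\begin{enumerate}[(a)]
\item $\sigma_t\sim\ln t$, \ $\sigma_{t+1}-\sigma_t\to0$, \ and \ $\mu_t\sim F(\sigma_t)$;
\item $1-\um_t/\mu_t=(D(S)+o(1))\,F'(\sigma_t)/F(\sigma_t)$;
\item $\|w_t^\perp\|^2=O(1)+o\big(\int_{\xi_0}^{\sigma_t}F'(\xi)^2d\xi\big)$;
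\item $\|w_t^\perp\|=O(F'(\sigma_t))$ if $S$ is spanned.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq-sigma} and Lemma~\ref{lem-limit}, $\sigma_{t+1}-\sigma_t\sim\gamma^2h_t\to0$. Hence
\begin{align*}
\int_{\sigma_t}^{\sigma_{t+1}}e^\xi F'(\xi)\,d\xi\longrightarrow\frac{\gamma^2\eta}{n}.
\end{align*}
Summing over $t$ and using $F'(\xi)=e^{o(\xi)}$ gives $\sigma_t\sim\ln t$. Next, Lemma~\ref{lem-limit} and \eqref{eq-mu} give
\begin{align}\label{eq-offsets}
\frac{\mu_t-\psi_t}{F'(\sigma_t)}\to H(\alpha^*),\qquad\frac{\um_t-\psi_t}{F'(\sigma_t)}\to-\ln\max_i\alpha_i^* .
\end{align}
As $F'=o(F)$, this proves (a) and (b).

For (c), note that $\ip{z_i}{\hw}\ge\gamma$ implies
\begin{align}\label{eq-perp}
\ip{z_i}{w_t^\perp}\le m_{i,t}-\mu_t=F'(\sigma_t)\big(y_{i,t}-H(\alpha^*)+o(1)\big).
\end{align}
By Lemma~\ref{lem-limit}, $\sum_i(1+o(1))\,p_{i,t}\,(y_{i,t}-H(\alpha^*)+o(1))\to0$. With \eqref{eq-step} we obtain
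\begin{align*}
\|w_{t+1}^\perp\|^2-\|w_t^\perp\|^2\le o\big(\eta_tF'(\sigma_t)\big)+\|w_{t+1}-w_t\|^2 .
\end{align*}
The last term is summable by Lemma~\ref{lem-basic}. For the first,
\begin{align*}
\eta_tF'(\sigma_t)=h_tF'(\sigma_t)^2\sim\gamma^{-2}\int_{\sigma_t}^{\sigma_{t+1}}F'(\xi)^2\,d\xi .
\end{align*}
Summing over $t$ proves (c).

If $\alpha_i^*>0$, then \eqref{eq-perp} is an equality and its right side is $O(F'(\sigma_t))$. If $S$ is spanned, $w_t^\perp$ lies in the span of these examples. This proves (d).
\end{proof}

\begin{corollary}[Tails of Order Less than Two]\label{cor-order}
If the loss has a tail of order $\nu\in(0,2)$, then on every data set
\begin{align*}
\lim_{t\to\infty}\Delta_t\ln t=\frac{D(S)}{\nu}.
\end{align*}
\end{corollary}
\begin{proof}
Here $F(\xi)=((\xi+\ln a)/b)^{1/\nu}$, so $F'(\xi)/F(\xi)\sim1/(\nu\xi)$. Since $\nu<2$, the integral in Theorem~\ref{thm-regular}(c) is of order $\sigma_t^{2/\nu-1}$ and tends to infinity. Hence $\tan^2\theta_t=o(1/\sigma_t)$. Now apply \eqref{eq-gap} and Theorem~\ref{thm-regular}(a),(b).
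\end{proof}

\begin{remark}
The scale $F'/F=1/(xf'(x))$, at $x=F(\xi)$, already appears in the analysis of \citet{nacson2019}, as does the importance of whether the support vectors span the data. What we need beyond their results is the exact constant on all data sets.
\end{remark}

\section{Optimality of the exponential tail}\label{sec-optimal}

\subsection{Optimality for the margin}
We return to arbitrary losses. Define
\begin{align*}
C_n(\ell,\eta)\defeq\sup_S\ \limsup_{t\to\infty}\ \Delta_t\ln t\ \in[0,\infty],
\end{align*}
where $S$ ranges over data sets with at most $n$ examples, in any dimension.

\begin{theorem}[Optimality Among All Tails]\label{thm-main}
Let $n\ge3$. Every loss and every step size satisfy $C_n(\ell,\eta)\ge\omega_n/2$. If the tail has order $\nu\in(0,2)$, then $C_n(\ell,\eta)=\omega_n/\nu$. In particular,
\begin{align*}
\inf_{\ell,\eta}C_n(\ell,\eta)=\frac12\,W\Big(\frac{n-1}e\Big),
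\end{align*}
and exponential tails attain exactly twice this value.
\end{theorem}
\begin{proof}
For the lower bound we may assume $C_n(\ell,\eta)<K<\infty$. Then $\Delta_t=O(1/\ln t)$ on $S_0$, so \eqref{eq-large} holds. Fix $\eps\in(0,1/4]$ and consider $S_{n,\eps}$, with $\lambda$ and $t_k$ as in Lemma~\ref{lem-telescope}. For all large $k$,
\begin{align*}
\ln\frac1{1-\Delta_{t_k}}\le\frac K{\ln t_k}\le\frac K{k\lambda}.
\end{align*}
Lemma~\ref{lem-telescope} and \eqref{eq-large} now give
\begin{align*}
\frac K\lambda\ln N+O(1)\ \ge\ \frac{\omega_n}{1+\omega_n}\cdot\frac12\ln N-O(1).
\end{align*}
Hence $K\ge\frac{\omega_n\lambda}{2(1+\omega_n)}$. As $\eps\to0$ we have $\lambda\to1+\omega_n$, so $K\ge\omega_n/2$.

The second claim follows from Corollary~\ref{cor-order}, Lemma~\ref{lem-lambert} and $D(S_{n,\eps})=\omega_n$. The choice $g(x)=\exp(-\max\{x,1\}^\nu)$ defines a convex loss with a tail of order $\nu$. Letting $\nu\uparrow2$ gives the infimum.
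\end{proof}

\begin{remark}
The lower bound uses $g$ only on $[0,\infty)$, so it also covers bounded losses such as the sigmoid loss. It uses $\eta<2/\beta$ only to apply Lemma~\ref{lem-change}. After scaling down the data sets, it therefore holds for every $\eta>0$.
\end{remark}

Among regular tails, the factor two holds on each data set separately.

\begin{corollary}
If the loss has a regular tail and $\Delta_t=O(1/\ln t)$ on $S_0$, then $\limsup_t\Delta_t\ln t\ge D(S)/2$ on every data set $S$.
\end{corollary}
\begin{proof}
On $S_0$, Lemma~\ref{lem-large} and Theorem~\ref{thm-regular}(a) give $F(\sigma_t)\sim\gamma\|w_t\|=\Omega(\sqrt{\sigma_t})$. Hence $\limsup_{\xi\to\infty}\xi F'(\xi)/F(\xi)\ge1/2$. The logarithm of $\xi F'(\xi)/F(\xi)$ has a derivative tending to $0$. On any $S$, the sequence $\sigma_t$ diverges with vanishing increments, so the limit superior along $\sigma_t$ is the same. Conclude by \eqref{eq-gap} and Theorem~\ref{thm-regular}(b).
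\end{proof}

\subsection{Optimality for the direction}
For the logistic loss, $\theta_t=O(\ln\ln t/\ln t)$ on every data set \citep{soudry2018}. We show that no convex tail is faster. On the data set
\begin{align*}
S_1\defeq\big(\tfrac12e_1,\ \tfrac12(e_1+e_2)\big)\quad\text{in }\R^2,
\end{align*}
not even the constant can be improved, and not even along a subsequence.

\begin{theorem}[Optimality of the Directional Rate]\label{thm-direction}
On $S_1$, every loss with a convex tail and every step size satisfy
\begin{align*}
\liminf_{t\to\infty}\ \theta_t\,\frac{\ln t}{\ln\ln t}\ge1 .
\end{align*}
For exponential tails the limit exists and equals $1$.
\end{theorem}
\begin{proof}
Here $\hw=e_1$. Write $w_t=2(x_t,v_t)$ and $c=\eta/8$. Then $\tan\theta_t=v_t/x_t$, $c\beta<1/4$, and
\begin{align*}
x_{t+1}=x_t+c\,g(x_t)+c\,g(x_t+v_t),\qquad v_{t+1}=v_t+c\,g(x_t+v_t).
\end{align*}
Both sequences increase, and $x_t\to\infty$. Fix $A=x_{t_0}$ so large that $\phi\defeq-\ln g$ is non-negative and non-decreasing on $[A,\infty)$. For $t\ge t_0$ we have $x_{t+1}-x_t\le2c\,g(x_t)$, and hence $g\ge g(x_t)/2$ on $[x_t,x_{t+1}]$. In the variable \eqref{eq-u}, this gives $u(x_{t+1})-u(x_t)\le4c$.

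Fix a large $T$ and write $x=x_T$ and $v=v_T$. For $t_0\le t<T$,
\begin{align*}
\int_{x_t}^{x_{t+1}}\frac{g(s+v)}{g(s)}\,ds\le4c\,g(x_t+v_t)=4(v_{t+1}-v_t).
\end{align*}
Summing the last two bounds over $t$, we obtain
\begin{align}\label{eq-two}
\int_A^xe^{\phi(s)}\,ds\le4cT,\qquad\int_A^xe^{\phi(s)-\phi(s+v)}\,ds\le4v .
\end{align}
Let $L=x-A-v$. If $L\le0$, then $\tan\theta_T\ge1-A/x$, which is more than we need. So let $L>0$ and $\rho=v/L$. We apply Jensen's inequality to the second integral in \eqref{eq-two} restricted to $[A,A+L]$, and to the first restricted to $[x-v,x]$. Since $\phi\ge0$, this gives
\begin{align*}
\ln\frac1{4\rho}\le\frac1L\int_A^{A+L}\big(\phi(s+v)-\phi(s)\big)ds\le\frac1L\int_{x-v}^x\phi(s)\,ds\le\rho\ln\frac{4cT}v .
\end{align*}
As $v\ge v_1>0$, the right side is at most $\rho\,(\ln T+O(1))$. If $\rho\le\ln\ln T/\ln T$, the left side is at least $(1-o(1))\ln\ln T$. In every case, then, $\rho\ge(1-o(1))\ln\ln T/\ln T$. The lower bound follows from $\tan\theta_T=\frac\rho{1+\rho}\,(1-A/x)$.

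Now let $g(s)\sim ae^{-bs}$. If $v_t$ were bounded, its increments would be comparable to those of $x_t$, which diverges. So $v_t\to\infty$. Then $e^{bx_{t+1}}-e^{bx_t}\to abc$, and
\begin{align*}
e^{bv_{t+1}}-e^{bv_t}\sim abc\,e^{-bx_t}\sim1/t .
\end{align*}
Hence $bx_t\sim\ln t$ and $bv_t\sim\ln\ln t$.
\end{proof}

\subsection{Optimality on generic data}
The hard data sets above form a null set. The next theorem shows that the margin lower bound does not depend on their special position. For linearly independent examples, the dual solution $\alpha$ is unique.

\begin{theorem}[Optimality on Individual Data Sets]\label{thm-generic}
Let $z_1,\ldots,z_n$ be linearly independent and suppose that, after relabeling, $\alpha_1>\alpha_2>\alpha_3=0$. Then every loss with a convex tail and every step size satisfy
\begin{align*}
\limsup_{t\to\infty}\Delta_t\ln t\ \ge\ \frac{\alpha_2(\alpha_1-\alpha_2)}{256}.
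\end{align*}
\end{theorem}
\begin{proof}
Suppose that $\Delta_t\le K/\ln t$ for all large $t$, where $K>0$. Let $t_k$ be the first time with $\mu_t\ge2^k$, and put $\tau_k=\ln t_k$. By Lemma~\ref{lem-basic}, $\mu_{t_k}=2^k+o(1)$. We bound the growth of $\tau_k$ from both sides. Throughout, $k$ is large, so that $\phi=-\ln g$ is non-negative and non-decreasing wherever we use it.

Write $w_t=\sum_iB_{i,t}z_i$ with $B_{i,t}=\frac\eta n\sum_{s<t}g(m_{i,s})$. By linear independence, $B_{3,t}$ is a fixed linear functional of $w_t$. This functional vanishes at $\hw$, whereas $B_{3,t}\ge B_{3,1}>0$. So $\|w_t^\perp\|$ is bounded away from zero. By \eqref{eq-gap}, $\theta_t\to0$ and $\ln t=O(\|w_t\|^2)=O(\mu_t^2)$. Thus
\begin{align}\label{eq-tau}
\tau_k=O(4^k).
\end{align}

Since $\theta_t\to0$, linear independence also gives $\gamma^2B_{i,t}=(\alpha_i+o(1))\mu_t$. Moreover, $\mu_{t+1}-\mu_t\ge\gamma^2\frac\eta ng(\um_t)$, and
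\begin{align*}
g(m_{1,t})-g(m_{2,t})\le g(\um_t)-g(m_{2,t})\le g(\um_t)\big(\phi(m_{2,t})-\phi(\um_t)\big).
\end{align*}
Summing the increments of $\gamma^2(B_{1,t}-B_{2,t})$ therefore yields
\begin{align}\label{eq-block}
(\alpha_1-\alpha_2-o(1))\,2^k\le\sum_{t_k\le t<t_{k+1}}(\mu_{t+1}-\mu_t)\big(\phi(m_{2,t})-\phi(\um_t)\big).
\end{align}
Let $d_k=2^{k+1}K/(\alpha_2\tau_k)$, which is $o(2^k)$. For $t_k\le t<t_{k+1}$, \eqref{eq-mu} and \eqref{eq-gap} give
\begin{align*}
\alpha_2(m_{2,t}-\um_t)\le\mu_t-\um_t\le\Delta_t\mu_t\le\alpha_2d_k\le d_k/2 .
\end{align*}
By Lemma~\ref{lem-basic}, also $\mu_{t+1}-\mu_t=O(t_k^{-1/2})\le d_k/2$. Hence $s-d_k\le\um_t\le m_{2,t}\le s+d_k$ for all $s\in[\mu_t,\mu_{t+1}]$. The right side of \eqref{eq-block} is thus at most
\begin{align*}
\int_{\mu_{t_k}}^{\mu_{t_{k+1}}}\big(\phi(s+d_k)-\phi(s-d_k)\big)\,ds\le2d_k\,\phi(3\cdot2^k).
\end{align*}
With $\Lambda=\alpha_2(\alpha_1-\alpha_2)/(4K)$, we conclude that $\phi(3\cdot2^k)\ge(\Lambda-o(1))\,\tau_k$.

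For $t\ge t_{k+2}$ we have $\um_t\ge3\cdot2^k$, so $\mu_{t+1}-\mu_t\le\eta\,e^{-\phi(3\cdot2^k)}$. Between $t_{k+2}$ and $t_{k+3}$ the sequence $\mu_t$ gains more than $\eta$. Therefore $t_{k+3}\ge e^{\phi(3\cdot2^k)}$, and
\begin{align*}
\tau_{k+3}\ge(\Lambda-o(1))\,\tau_k .
\end{align*}
By \eqref{eq-tau}, this forces $\Lambda\le4^3$, which is the claim.
\end{proof}

\begin{remark}
Let $3\le n\le d$. The hypothesis holds for almost every data set in which at least two, but not all, examples have positive dual weight. Indeed, on a fixed support the weights are rational functions of the data, and orthogonal data show that no two of these functions coincide. If $\ip{z_i}{\hw}>\gamma$ whenever $\alpha_i=0$, the hypothesis persists under small perturbations. So it holds on a non-empty open set, for instance near $\frac14(e_1,\,2e_2,\,2e_1+e_3)$. The loss and the step size may be tuned to the data set.
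\end{remark}

\section{How the tail changes the rate}\label{sec-examples}

Table~\ref{tab-rates} collects what Theorem~\ref{thm-regular}, \eqref{eq-gap} and Lemma~\ref{lem-large} give for three kinds of tails. A lighter tail balances the margins of the support vectors sooner. Beyond order two, this gain is outweighed by the component of $w_t$ that the first steps leave behind.

\begin{table}[ht]
\centering
\caption{The relative margin gap $\Delta_t$ for different tails.}\label{tab-rates}
\begin{tabular}{lcc}
\toprule
Tail & On spanned data & On $S_0$\\
\midrule
order $\nu<2$ & $(D(S)+o(1))/(\nu\ln t)$ & $o(1/\ln t)$\\
order $\nu>2$ & $(D(S)+o(1))/(\nu\ln t)$ & $\Theta((\ln t)^{-2/\nu})$\\
$g(x)=\exp(-e^x)$ & $(D(S)+o(1))/(\ln t\,\ln\ln t)$ & $\Theta((\ln\ln t)^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[A Condition on the Data Is Needed]
By the last row of Table~\ref{tab-rates}, the doubly exponential tail is faster than the exponential tail on every spanned data set with $D(S)>0$. So the zero weight in Theorem~\ref{thm-generic} cannot be dropped. The possible gain is small. The right side in Lemma~\ref{lem-telescope} diverges for every loss. Hence on the spanned data set $S_{n,\eps}$, no loss achieves $\Delta_t=O(1/(\ln t\,(\ln\ln t)^{1+\delta}))$ for any $\delta>0$.
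\end{example}

\begin{example}[The Limit Superior Is Needed]
Choose a smooth $F$ with $0<F'\le1$ and $F'=1$ outside the intervals $[2^k-k,2^k+k]$, $k\ge3$. On the $k$-th interval, let $F'(2^k)=1/k$ and $|(\ln F')'|=O(\ln k/k)$. Then $g=\exp(-F^{-1})$, extended by a constant to the left, defines a convex loss with a regular tail, and $F(\xi)\sim\xi$. Theorem~\ref{thm-regular} and \eqref{eq-gap} give
\begin{align*}
\Delta_t\ln t=D(S)\,F'(\sigma_t)+o(1).
\end{align*}
At the first time with $\sigma_t\ge2^k$ we have $F'(\sigma_t)\sim1/k$. So $\liminf_t\Delta_t\ln t=0$ on every data set. Such good moments are limited too: by Theorem~\ref{thm-direction} and \eqref{eq-gap}, every convex tail has $\Delta_t\ge(\frac12-o(1))(\ln\ln t/\ln t)^2$ on $S_1$.
\end{example}

\section{Conclusion}

We proved that no smooth, strictly decreasing loss lets fixed-step gradient descent approach the maximum margin faster than $1/\ln t$ in the worst case. The logistic loss is within a factor of exactly two of the optimal constant, and tails just heavier than the Gaussian one come arbitrarily close to that constant. Both bounds use a variable in which a quasi-sum becomes a sum.

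Our statements concern gradient descent started at the origin. Theorems~\ref{thm-direction} and~\ref{thm-generic} assume a convex tail, while Theorem~\ref{thm-main} does not. We have not determined whether a single loss attains the infimum in Theorem~\ref{thm-main}.

\end{document}
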